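\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\calP}{\mathcal P}
\newcommand{\calM}{\mathcal M}
\newcommand{\calX}{\mathcal X}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\pg}{\calP_G}
\newcommand{\trii}{\mathrm{Tr\,II}}
\newcommand{\knn}{\hat\eta}

\title{Bayes Consistency of Volume Regularization\\ via a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Bayes consistency theorem of Bai, Rosenberg, Wu and Sclaroff for classifiers regularized by the volume of the graph of a class probability estimator. One application of the second derivative test shows that any limit of their flow is within $\sqrt{N\lambda}/r$ of the nearest neighbor estimate at the center of a ball of radius $r$ on which that estimate is constant and undamped. Here $N$ is the feature dimension and $\lambda$ is the weight of the volume term. Consistency follows without global minimality or smoothness of the class probability. Under the regularity assumed in the original proof, an independent short comparison lets $\lambda$ tend to zero at any rate. We also give a short derivation of their mean curvature formula.
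\end{abstract}

\section{Introduction}
\label{sec:intro}

A regularizer pulls a classifier away from its training data, and a basic question is whether the risk still tends to the Bayes risk as the sample grows and the regularizer is relaxed. For kernel norm penalties this question is well understood~\citep{Steinwart2005}. Geometric penalties look harder, since they lead to nonlinear differential equations and need not be convex.

\citet{Bai2015} penalize the volume of the graph of a class probability estimator and train by a geometric flow. Their Theorem~1 computes the curvature term of the flow. Their Theorem~2 asserts Bayes consistency for a nearest neighbor loss, provided that the flow starts in the stable manifold of the global minimizer. Its proof, the only one we know, combines a limiting argument for a damping function, equicontinuity of the regularized risks, Egorov's theorem with an analysis of small margins, a passage from subsequences to sequences, and the nearest neighbor theorem of~\citet{Stone1977}.

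In this work, we observe that the consistency problem is local. The nearest neighbor estimate is piecewise constant. Where it equals $c$, the squared distance from a stationary point of the flow to $c$ obeys a scalar maximum principle, whatever the number of classes. This fact and the usual plug-in inequality replace everything in the list above except Stone's theorem.

The paper provides:
\begin{itemize}
\item A maximum principle proof of consistency that applies to every convergent flow line, with $\lambda\to0$ before the sample size grows (Theorem~\ref{thm:consistency}(a)),
\item A comparison proof, not using Stone's theorem, that allows these two limits at arbitrary rates under the assumptions of the original proof (Theorem~\ref{thm:consistency}(b)), and
\item A brief proof of the curvature formula (Theorem~\ref{thm:curvature}).
\end{itemize}
The original statement refers to all distributions, although its proof assumes a smooth class probability and a continuous density. We prove that wording too (Proposition~\ref{prop:literal}), and explain why the two forms above are more informative.

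\section{Method Overview}
\label{sec:overview}

Let $\calX\subset\R^N$ be the closure of a bounded connected open set, and let $P$ be a distribution on $\calX\times\{1,\dots,L\}$ with marginal $\mu$. As in \citet{Bai2015}, the data lie inside $\calX$, so $\mu(\partial\calX)=0$. The class probability $\eta^\ell(x)=P(y=\ell\mid x)$ defines a map $\eta$ into the simplex $\Delta^{L-1}\subset\R^L$, whose diameter is $\sqrt2$. For $f:\calX\to\Delta^{L-1}$, let $R_P(f)$ be the error probability of the classifier that picks a largest coordinate of $f$. The Bayes risk is $R_P^*=R_P(\eta)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\calX,dx)$.

Given $m$ i.i.d.\ training pairs, let $\knn(x)$ be the average of the one-hot labels of the $k$ training points nearest to $x$, with ties broken by index. We assume throughout that $k\to\infty$ and $k/m\to0$. (The first condition is omitted from the original statement, but is assumed in Step~3 of its proof.) Stone's theorem (\citealp{Stone1977}; see also \citealp{BiauDevroye2015}) says that, for every $P$,
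\begin{equation}
\label{eq:stone}
\mathbb E\int|\knn-\eta|\,d\mu\longrightarrow0\qquad(m\to\infty).
\end{equation}

Let $\calD$ be the set of $x\in\calX$ that are equidistant from two distinct training locations, at a distance no larger than that of the $k$-th neighbor. This set is closed and lies in finitely many hyperplanes, and $\knn$ is locally constant on $\calX\setminus\calD$.

\subsection{Variational formulation}

Let $\calM$ be the space of smooth maps $\calX\to\Delta^{L-1}$, with the topology of uniform convergence of each derivative. For $f\in\calM$, let $J$ be its $L\times N$ Jacobian and $g=I+J^TJ$ the metric of its graph. The penalty is
\[
\calP(f)=\|f-\knn\|^2+\lambda\pg(f),\qquad
\pg(f)=\int_\calX\sqrt{\det g}\,dx,\qquad\lambda>0.
\]

\subsection{The geometric flow}

For a local orthonormal frame $e_1,\dots,e_N$ of the graph, the mean curvature vector $\trii$ is the normal part of $\sum_pD_{e_p}e_p$. Its last $L$ coordinates form $\trii^L$. Training follows the flow $\partial_tf_t=-V(f_t)$ in $\calM$, where
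\begin{equation}
\label{eq:field}
V(f)=2\phi\,(f-\knn)-\lambda\,\trii^L.
\end{equation}
The smooth damping function $\phi$ removes the jumps of $\knn$ on $\calD$. The notation $\phi\to\delta_\calD$ means that $\phi$ runs through a sequence that eventually equals $1$ on each compact subset of $\calX\setminus\calD$.

Let $f_n$ be the points of a flow line at times $t_n\to\infty$. We study the limiting excess risk
\[
\calE=\calE(m,\lambda,\phi)=\limsup_{n\to\infty}R_P(f_n)-R_P^*\ \ge0.
\]
As in the original proof, the limit in $n$ is taken first, and existence of flow lines is assumed. The stable manifold hypothesis says that the flow line converges in $\calM$ to a global minimizer $f_*$ of $\calP$. It has two consequences, which we use separately:
\begin{itemize}
\item[(A)] Each flow line under consideration converges in $\calM$.
\item[(B)] For each $m$ and $\lambda$, \ $\limsup\limits_{\phi\to\delta_\calD}\,\limsup\limits_{n\to\infty}\|f_n-\knn\|^2\le\inf\limits_\calM\calP$.
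\end{itemize}
Indeed, (B) holds because $\|f_*-\knn\|^2\le\calP(f_*)$. By bounded convergence, it also holds if the limit of the flow line depends on $\phi$ and tends to $f_*$ pointwise off $\calD$, which is the situation described in the original proof. Neither condition requires a minimizer to exist.

\subsection{More on related work}

Our pointwise estimate is in the spirit of the interior height bounds of \citet{ConcusFinn1974} for capillary hypersurfaces. Barriers for the operator $g^{ij}\partial_i\partial_j$ in arbitrary codimension, using $g^{-1}\le I$, appear in \citet{Wang2002}. In learning theory, the closest argument is that of \citet{GarciaTrillosMurray2020}, who prove consistency of graph Laplacian regression by a maximum principle. Their equation is scalar and discrete, whereas \eqref{eq:field} gives a quasilinear system.

The remaining tools are classical. The plug-in inequality can be found in \citet{Devroye1996}. Comparison with a fixed competitor is the standard device for regularized risks~\citep{Steinwart2005}, and is also used by \citet{Bai2015}. Our Step~3 combines the neighbor counting argument of \citet{CoverHart1967} with the almost everywhere uniqueness of nearest points~\citep{Erdos1945}. We include proofs of these tools.

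\section{The Geometric Penalty $\pg$}
\label{sec:geoterm}

Subscripts $i,j,r,s$ on $f$ denote partial derivatives, $(g^{ij})=g^{-1}$, and repeated indices are summed.

\begin{theorem}
\label{thm:curvature}
For every smooth map $f$ from an open subset of $\R^N$ to $\R^L$,
\begin{equation}
\label{eq:key}
(I+JJ^T)\,\trii^L=g^{ij}f_{ij}.
\end{equation}
Equivalently,
\begin{equation}
\label{eq:original}
\trii^L=g^{ij}\bigl(f_{ij}-g^{rs}f^a_{rs}f^a_i\,f_j\bigr).
\end{equation}
\end{theorem}

Appendix~\ref{sec:proof1} contains the derivation. Equation~\eqref{eq:original} is Theorem~1 of \citet{Bai2015}, and both equations are forms of the classical expression for mean curvature \citep[see][\S2]{Wang2002}. The advantage of \eqref{eq:key} is that $I+JJ^T\ge I$. This is why we need no bound on the derivatives of $f$.

\section{Consistency Analysis}
\label{sec:consistency}

We use three steps, proved in the subsections below. Part (a) of the theorem needs Steps~1 and~2, and part (b) needs Steps~1 and~3.
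\medskip

\noindent{\bf Step 1:} $R_P(f)-R_P^*\le\sqrt2\int|f-\eta|\,d\mu$.
\smallskip

\noindent{\bf Step 2:} If $\lambda\trii^L=2(f-c)$ on a ball of radius $r$, then $|f-c|\le\sqrt{N\lambda}/r$ at its center.
\smallskip

\noindent{\bf Step 3:} If $\eta$ is continuous, then $\|\knn-\bar\eta\|\to0$ in probability for a nonrandom $\bar\eta:\calX\to\Delta^{L-1}$ that equals $\eta$ on the support of $\mu$.
\medskip

\begin{theorem}[Bayes Consistency]
\label{thm:consistency}
\leavevmode
\begin{itemize}
\item[(a)] Assume {\rm(A)}. Then for every $P$,
\[
\limsup_{\lambda\to0,\ \phi\to\delta_\calD}\calE\ \le\ 2\mu(\calD)+\sqrt2\int|\knn-\eta|\,d\mu.
\]
As $m\to\infty$, the right side tends to $0$ in probability whenever $\mu(\calD)$ does. In particular, it does so if $\mu$ has a density, or more generally gives no mass to hyperplanes.
\item[(b)] Assume {\rm(B)}, and suppose that $\eta$ is continuous and $\mu$ has a density $p\in L^2(\calX)$. Then $\limsup_{\phi\to\delta_\calD}\calE\to0$ in probability as $m\to\infty$ and $\lambda\to0$, at arbitrary rates.
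\end{itemize}
\end{theorem}

The assumptions of the original proof imply those of each part.

\begin{proof}
(a) Let $f$ be the limit of the flow line. Then $\partial_tf_t(x)\to-V(f)(x)$ while $f_t(x)$ stays bounded, so $V(f)=0$.

Fix the sample and a compact subset $K$ of the open set $U=\operatorname{int}\calX\setminus\calD$. Choose $r>0$ so that the closed $r$-neighborhood of $K$ lies in $U$. Eventually $\phi=1$ on this neighborhood, and $\knn$ is constant on every ball of radius $r$ centered in $K$. Step~2 then gives $|f-\knn|\le\sqrt{N\lambda}/r$ on $K$. Elsewhere $|f-\knn|\le\sqrt2$. Since $f_n\to f$ uniformly, Step~1 yields
\[
\calE\le\sqrt2\int|f-\eta|\,d\mu
\le\frac{\sqrt{2N\lambda}}{r}+2\mu(\calX\setminus K)+\sqrt2\int|\knn-\eta|\,d\mu.
\]
Let $\lambda\to0$, and then let $K$ increase to $U$. This proves the inequality, and \eqref{eq:stone} gives the convergence.

(b) Fix a nonrandom $s\in\calM$. By (B), $\|f_n-\knn\|$ is asymptotically at most $\sqrt{\calP(s)}\le\|s-\knn\|+\sqrt{\lambda\pg(s)}$. By Step~1 and Cauchy--Schwarz, $R_P(f_n)-R_P^*\le\sqrt2\,\|p\|\,\|f_n-\bar\eta\|$. The triangle inequality now gives
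\[
\limsup_{\phi\to\delta_\calD}\calE\le\sqrt2\,\|p\|
\Bigl(2\|\knn-\bar\eta\|+\sqrt{\lambda\pg(s)}+\|s-\bar\eta\|\Bigr).
\]
The first term tends to $0$ in probability by Step~3, and the second tends to $0$ with $\lambda$. The third is as small as we wish if $s$ is obtained by extending $\bar\eta$ to $\R^N$ by a fixed point of the simplex and mollifying.
\end{proof}

\subsection{Step 1}

\begin{lemma}[Step 1]
For measurable $f:\calX\to\Delta^{L-1}$, $R_P(f)-R_P^*\le\sqrt2\int|f-\eta|\,d\mu$.
\end{lemma}

\begin{proof}
At a point $x$, let $a$ and $b$ be the labels chosen by $\eta$ and $f$. The conditional excess risk is $\eta^a-\eta^b$, which vanishes if $a=b$. Otherwise $f^b\ge f^a$ gives
$\eta^a-\eta^b\le(\eta^a-f^a)+(f^b-\eta^b)\le\sqrt2\,|f-\eta|$. Integrate against $\mu$.
\end{proof}

\subsection{Step 2}

\begin{lemma}[Step 2]
Let $f\in\calM$ and $c\in\Delta^{L-1}$. If $\lambda\trii^L=2(f-c)$ on a closed ball $B(x_0,r)\subset\calX$, then $|f(x_0)-c|^2\le N\lambda/r^2$.
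\end{lemma}

\begin{proof}
Put $w=|f-c|^2\le2$. Since $g^{ij}f_i\cdot f_j\ge0$, equation~\eqref{eq:key} gives
\[
g^{ij}\partial_i\partial_jw\ \ge\ 2(f-c)\cdot g^{ij}f_{ij}
=\frac4\lambda(f-c)^T(I+JJ^T)(f-c)\ \ge\ \frac4\lambda\,w.
\]
The function $q=w-2|x-x_0|^2/r^2$ is nonnegative at $x_0$ and nonpositive on the boundary of the ball, so it attains its maximum at an interior point $x_1$. There the Hessian of $w$ is at most $(4/r^2)I$. As $0<g^{-1}\le I$, we get $g^{ij}\partial_i\partial_jw\le4N/r^2$ at $x_1$. Therefore
\[
w(x_0)=q(x_0)\le q(x_1)\le w(x_1)\le N\lambda/r^2.\qedhere
\]
\end{proof}

\subsection{Step 3}

The penalty integrates over all of $\calX$, while \eqref{eq:stone} says nothing outside the support $S$ of $\mu$. There $\knn$ need not tend to $\eta$, a point that the original proof passes over. The correct limit is as follows.

\begin{lemma}[Step 3]
Lebesgue almost every $x$ has a unique nearest point $\pi(x)$ in $S$. If $\eta$ is continuous and $\bar\eta=\eta\circ\pi$, then $\mathbb E\|\knn-\bar\eta\|^2\to0$.
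\end{lemma}

\begin{proof}
The Lipschitz function $d=\operatorname{dist}(\cdot,S)$ is differentiable at almost every $x$, by Rademacher's theorem. If $a\in S$ is nearest to such an $x$, then $|\cdot-a|^2-d^2$ has a minimum at $x$. This determines $a=x-\frac12\nabla(d^2)(x)$.

Fix such an $x$ and $\epsilon>0$. By compactness of $S$ and continuity of $\eta$, there is $\rho>d(x)$ with $|\eta-\bar\eta(x)|\le\epsilon$ on $S\cap B(x,\rho)$. This ball has positive mass and $k/m\to0$, so it contains at least $k$ training points with probability tending to $1$. On that event, conditionally on the training locations, $\knn(x)$ has mean within $\epsilon$ of $\bar\eta(x)$ and total variance at most $1/k$. Hence $\limsup_m\mathbb E|\knn(x)-\bar\eta(x)|^2\le\epsilon^2$. Let $\epsilon\to0$ and integrate in $x$ by bounded convergence.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~2 of \citet{Bai2015} is worded for all $P$ and prescribes no relation between $m$ and $\lambda$. With its hypothesis taken literally, that statement is true, but for a degenerate reason.

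\begin{proposition}
\label{prop:literal}
Suppose that, for each $m$ and $\lambda$ and almost every sample, the flow lines for all $\phi$ converge in $\calM$ to the same global minimizer $f_*$ of $\calP$. Then for every $P$, $\calE\to0$ in probability as $m\to\infty$, however $\lambda$ and $\phi$ are chosen.
\end{proposition}

\begin{proof}
As above, $V(f_*)=0$ for every $\phi$, so $\knn=f_*-\frac\lambda2\trii^L$ on the dense set $\calX\setminus\calD$. The left side takes finitely many values, and the right side is continuous on the connected set $\calX$. Thus $\knn$ equals a single constant $c$ off $\calD$. Constant maps have least volume, so $f_*=c$.

Let $m\ge2k$. Suppose the support of $P$ contained points $(a,\ell)$ and $(b,\ell')$ with $a\ne b$ and $\ell\ne\ell'$. With positive probability, $k$ training pairs would fall near the first and the rest near the second, and $\knn$ would take different values near $a$ and $b$. So $P$ has only one label or only one location. In either case $\knn$ is constant on all of $\calX$, and $f_*=\knn$. Apply Step~1 and \eqref{eq:stone}.
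\end{proof}

The literal hypothesis thus admits only trivial distributions, which is our reason for working with (A) and (B). Once approximate minimizers are allowed, one cannot have both arbitrary $P$ and arbitrary rates. Take $\calX=[-1,1]$ and $L=2$. With probability $\frac12$ let $(x,y)=(0,1)$, and otherwise let $x$ be uniform and $y=2$, so that $R_P^*=0$. Let $c$ be the vertex for label $2$. For each $x\neq0$ we have $\knn(x)=c$ with probability tending to $1$, so $\epsilon_m=\|\knn-c\|^2$ tends to $0$ in mean. Put $\lambda=(\mathbb E\epsilon_m)^{1/2}$. Any $f$ with $\calP(f)\le\calP(c)=\epsilon_m+2\lambda$ satisfies
\[
\|f-\knn\|^2\le\epsilon_m,\qquad
\Bigl(4+\bigl(\textstyle\int|f'|\,dx\bigr)^2\Bigr)^{1/2}\le\pg(f)\le2+\epsilon_m/\lambda.
\]
Hence, in probability, $f\to c$ uniformly and $R_P(f)\to\frac12$.

\section{Conclusion}

We have reduced the consistency of volume regularization to a second derivative test on a ball, and its version with arbitrary rates to a comparison with one smooth function. Both arguments treat binary and multiclass problems alike. As in the original work, existence and convergence of the flow are hypotheses. We do not know whether the term $\mu(\calD)$ in Theorem~\ref{thm:consistency}(a) can be removed under (A) alone.

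\appendix

\section{Proof of Theorem~\ref{thm:curvature}}
\label{sec:proof1}

\begin{proof}
The tangent space of the graph is the kernel of the $L\times(N+L)$ matrix $C=(-J\ \ I)$. The normal vector $\trii$ therefore lies in the range of $C^T$, and comparing the last $L$ coordinates gives $\trii=C^T\trii^L$.

Write the orthonormal frame as $e_p=(a_p,Ja_p)$, and let $A$ have columns $a_p$. Orthonormality says $A^TgA=I$, so $AA^T=g^{-1}$. By the product rule, $D_{e_p}e_p$ is a tangent vector plus $(0,a_p^ia_p^jf_{ij})$, with no sum on $p$. Since $C$ annihilates tangent vectors,
\[
(I+JJ^T)\,\trii^L=C\,\trii=C\sum_pD_{e_p}e_p=(AA^T)^{ij}f_{ij}=g^{ij}f_{ij}.
\]
This is \eqref{eq:key}. Finally, $J^T(I+JJ^T)=gJ^T$ shows that $(I+JJ^T)^{-1}=I-Jg^{-1}J^T$. Applying this matrix to \eqref{eq:key} gives \eqref{eq:original}.
\end{proof}

\end{document}
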